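# Exact Worst-Case Slowdown of the Conjugate Gradient Method on Convex Quadratics under Linear Equality Constraints

Claude

*Autonomous unpublished manuscript*

We determine how much $m$ linear equality constraints can slow down the conjugate gradient method on a strictly convex quadratic, with exact stepsizes and exact arithmetic. Suppose that, without constraints, $k$ iterations reduce the energy norm of the error by a factor $\varepsilon\in(0,1)$ from every starting point. Then the conjugate gradient projection method achieves the same reduction in $F(k,m)$ iterations, where $F(1,m)=1$ and $F(j+1,m)=\lceil (j+1)(F(j,m)+m)/j\rceil$. The bound involves neither the dimension nor the condition number, and it is attained for all $k$, $m$, and $\varepsilon$. Its size is $k\ln k/\ln(1+1/m)+O(mk)$, so a single constraint can turn $k$ iterations into about $k\log_2k$. Every deterministic first-order method that evaluates only at feasible points needs $F(k,m)$ evaluations in the worst case, whereas $(m+1)k+1$ suffice if infeasible points are allowed. We also obtain bounds for rank-$m$ changes of the Hessian.

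## 1. Introduction

The subject of this paper is the problem

$$\min\ f(x)\qquad\text{s.t.}\quad Ax=b, \tag{1}$$

where $A\in R^{m\times n}$ has rank $m$ and $1\le m<n$. The feasible region, the space of feasible directions, and the orthogonal projector onto that space are

$$D=\{x: Ax=b\},\qquad S=\{d: Ad=0\},\qquad P=I-A^T(AA^T)^{-1}A. \tag{2}$$

Rosen's method [1] searches along $-P\nabla f$ and zigzags as steepest descent does. The usual remedy is to make the projected directions conjugate. Dai [2] did this with the two-term Polak-Ribière-Polyak (PRP) direction of Cheng [3]. He proved that the resulting method, called EMPRP, stays feasible and converges globally. On a quadratic with exact stepsizes, EMPRP is the projected conjugate gradient method studied by Gould et al. [4].

Such methods rest on the expectation that conjugate gradients remain fast after constraints are imposed. Let $f$ be quadratic with positive definite Hessian $H$, and let $H_S$ be the restriction of $PH$ to $S$. The eigenvalues of $H_S$ interlace those of $H$; see, for example, Keller et al. [5]. Hence the classical bound in terms of the condition number can only improve. However, the true speed of conjugate gradients depends on the whole spectrum and is often far better than that bound. Constraints create new eigenvalues in the gaps of the spectrum, and this can destroy the advantage.

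The effect is understood for exact termination. Farrell [6] proved that a rank-$m$ change multiplies the number of distinct eigenvalues of a diagonalizable matrix by at most $m+1$. He deduced that a rank-one update at most doubles the number of Krylov iterations needed for an exact solution. In our setting, if $H$ has $k$ distinct eigenvalues, then $H_S$ has at most $k+m(k-1)$.

For a positive tolerance, the known results need more information about the spectrum. Jennings [7] and Axelsson and Lindskog [8] treated an interval together with outlying eigenvalues. Luenberger [9] removed the $m$ large eigenvalues of a penalty function by cycles of $m+1$ steps. Kahl and Rittich [10] analyzed deflation through an effective condition number, and Carr et al. [11] studied GMRES for low-rank and small-norm perturbations of the identity. Kelner et al. [12] gave upper and lower bounds for widely separated clusters. To our knowledge, it was not known whether the constrained iteration count can be bounded at all in terms of $m$ and the unconstrained count.

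We show that it can, and we find the exact bound. Let $K(H,\varepsilon)$ be the least number of conjugate gradient iterations that reduce the energy norm of the error by the factor $\varepsilon$ from every starting point. Define

$$F(1,m)=1,\qquad F(j+1,m)=\left\lceil \frac{j+1}{j}\,\bigl(F(j,m)+m\bigr)\right\rceil . \tag{3}$$

Our main result is that, in exact arithmetic, for all $k,m\ge1$ and $\varepsilon\in(0,1)$,

$$\max\bigl\{K(H_S,\varepsilon):\ H\succ0,\ K(H,\varepsilon)\le k,\ \operatorname{rank}A=m\bigr\}=F(k,m), \tag{4}$$

where the maximum runs over all dimensions. When $k$ is a power of two, $F(k,1)=k(1+\log_2k)$. Thus the doubling law for exact termination fails at every tolerance in $(0,1)$, and it fails by exactly a logarithm.

The paper proceeds as follows. Section 2 states the algorithm and estimates $F$. Section 3 proves (4) and gives consequences for low-rank updates and nonquadratic functions. Section 4 shows that a deterministic first-order method can avoid the logarithm only by evaluating at infeasible points. Section 5 shows that, for fixed $m$, the logarithm already appears when the condition number is polynomial in $k$.

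## 2. Algorithm and the Convergence Factor

Write $g_i=\nabla f(x_i)$. The EMPRP direction of [2] is $d_0=-Pg_0$ and, for $i\ge1$,

$$d_i=-Pg_i+\beta_id_{i-1}-\beta_i\frac{g_i^Td_{i-1}}{\|Pg_i\|^2}Pg_i,\qquad \beta_i=\frac{(Pg_i)^T(g_i-g_{i-1})}{\|Pg_{i-1}\|^2}. \tag{5}$$

It satisfies $d_i\in S$ and $g_i^Td_i=-\|Pg_i\|^2$.

*Algorithm 1* (EMPRP method with exact line search).

*Step 0.* Take $x_0\in D$ and set $i:=0$.

*Step 1.* Stop if $Pg_i=0$. Otherwise form $d_i$ by (5).

*Step 2.* Let $\alpha_i$ be the first local minimizer of $f(x_i+\alpha d_i)$ on $\alpha>0$.

*Step 3.* Set $x_{i+1}=x_i+\alpha_id_i$ and $i:=i+1$, and return to Step 1.

For a quadratic, the finite-difference stepsize in [2, Section 4.2] equals this $\alpha_i$. The following assumption is in force everywhere except in Corollary 11.

*Assumption A.* The function $f$ is quadratic, with symmetric positive definite Hessian $H$.

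Let $x^*$ solve (1) and put $\|u\|_H^2=u^THu$. Then $f(x)-f(x^*)=\frac12\|x-x^*\|_H^2$ on $D$. For a positive definite operator $M$ with spectrum $\sigma(M)$, define the convergence factor

$$e_k(M)=\min_{\deg p\le k,\ p(0)=1}\ \max_{\lambda\in\sigma(M)}|p(\lambda)|. \tag{6}$$

Note that $e_k(M)<1$ for $k\ge1$. The next lemma is classical; the equality is due to Greenbaum [13].

**Lemma 2.** *The maximum of $\|x_k-x^*\|_H/\|x_0-x^*\|_H$ over $x_0\in D\setminus\{x^*\}$ equals $e_k(H_S)$. Without constraints it equals $e_k(H)$.*

*Proof.* Exact line search gives $g_i^Td_{i-1}=0$, so the last term of $d_i$ vanishes. Also $\beta_i$ depends only on $Pg_i$ and $Pg_{i-1}$. Algorithm 1 is therefore the PRP method for the restriction of $f$ to $D$, whose Hessian is $H_S$. On a quadratic this is the method of Hestenes and Stiefel [14].

The squared error ratio thus equals $\min_p\sum_\lambda w_\lambda p(\lambda)^2$, with $p$ as in (6). As $x_0$ varies, $w$ runs over all probability vectors on $\sigma(H_S)$. The sum is linear in $w$ and convex in $p$, so the minimax theorem gives the claim. □

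Consequently $K(M,\varepsilon)=\min\{k: e_k(M)\le\varepsilon\}$. For fixed $m$, write $F_j=F(j,m)$ and

$$s_1=1,\qquad s_{j+1}=\left\lceil \frac{F_j+m}{j}\right\rceil,\qquad\text{so that}\quad F_{j+1}=F_j+m+s_{j+1}. \tag{7}$$

Table 1: Values of $F(k,m)$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $m=1$ | 1 | 4 | 8 | 12 | 17 | 22 | 27 | 32 |
| $m=2$ | 1 | 6 | 12 | 19 | 27 | 35 | 44 | 53 |
| $m=3$ | 1 | 8 | 17 | 27 | 38 | 50 | 62 | 75 |

**Lemma 3.** *Let $h_k=\sum_{j=1}^k1/j$. Then*

(i) $k(1+mh_{k-1})\le F(k,m)\le(m+1)kh_k$;

(ii) $F(k,1)=k(q+2)-2^q$, *where* $q=\lceil\log_2k\rceil$;

(iii) $F(k,m)=k\ln k/\ln(1+1/m)+O(mk)$, *with an absolute implied constant.*

*Proof.* (i) By (3), $F_{j+1}/(j+1)-F_j/j$ lies between $m/j$ and $m/j+1/(j+1)$. Sum over $j<k$.

(ii) The formula holds for $k=1$. At $k=2^{q-1}$ it takes the same value with $q$ as with $q-1$. Suppose that $2^{q-1}\le k<2^q$ and $F_k=k(q+2)-2^q$. Since $1\le(2^q-1)/k<2$, we get $s_{k+1}=q+1$. Hence $F_{k+1}=F_k+q+2$, which completes the induction.

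(iii) Put $a_j=(F_j+m)/j$ and $v(t)=m+\lceil t\rceil-t\in[m,m+1)$. By (7), $a_{j+1}-a_j=v(a_j)/(j+1)$. Therefore

$$\left|\int_{a_j}^{a_{j+1}}\frac{dt}{v(t)}-\frac1{j+1}\right|\le\frac{\sup_{a_j\le t<a_{j+1}}|v(t)-v(a_j)|}{m(j+1)}. \tag{8}$$

If $[a_j,a_{j+1})$ contains no integer, the right side is at most $2/(j+1)^2$. Otherwise it is at most $1/(m(j+1))$. The intervals with $2^i\le j<2^{i+1}$ are adjacent and have total length at most $m+1$, so at most $m+1$ of them contain an integer.

The errors in (8) thus have a bounded sum, and $\int_{a_1}^{a_k}dt/v(t)=\ln k+O(1)$. Each unit interval contributes $\ln(1+1/m)$ to this integral, and $a_1=m+1$. Hence $a_k=\ln k/\ln(1+1/m)+O(m)$. □

## 3. Convergence Rate

### 3.1. The Upper Bound

We begin with a standard form of interlacing.

**Lemma 4.** *Let $M$ be either $H_S$ or a symmetric matrix with $\operatorname{rank}(M-H)\le m$. An interval that does not meet $\sigma(H)$ contains at most $m$ eigenvalues of $M$.*

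*Proof.* Otherwise $m+1$ eigenvalues lie in an interval $[c-\delta,c+\delta]$ disjoint from $\sigma(H)$. The equation $Mv=Hv$ imposes at most $m$ linear conditions; for $M=H_S$ it reads $AHv=0$. So it has a solution $v\ne0$ in the span of the $m+1$ eigenvectors. Then $\|(H-cI)v\|\le\delta\|v\|$, which is impossible. □

To annihilate the new eigenvalues, we must give a polynomial additional zeros without letting it grow on the old spectrum. The next lemma is the key to doing so. For a polynomial $p$ whose zeros are all positive, let $N_p(t)$ be the number of zeros in $(0,t]$, counted with multiplicity. Expressing $\ln|p|$ through $N_p$ is a classical device in the theory of entire functions [15].

**Lemma 5.** *Let $p$ and $r$ be nonconstant polynomials whose zeros are all positive, with $p(0)=r(0)=1$ and with the same smallest zero $z_1$. Suppose that $N_r/N_p$ is nondecreasing and at least $1$ on $[z_1,\infty)$. Then $|r(x)|\le|p(x)|$ at every $x>0$ with $|p(x)|\le1$.*

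*Proof.* The hypothesis forces $N_r$ to jump wherever $N_p$ does. So every zero of $p$ is a zero of $r$, and we may assume that $x$ is a zero of neither.

Let $a=N_r(x)/N_p(x)$ if $x>z_1$, and $a=1$ if $x<z_1$. The bounded step function $W=N_r-aN_p$ vanishes near $0$ and near $x$. It is nonpositive on $(0,x)$ and nonnegative on $(x,\infty)$. Integrating by parts on each of these two intervals gives

$$\ln|r(x)|-a\ln|p(x)|=\int_0^\infty\ln\left|1-\frac xt\right|dW(t)=\int_0^\infty W(t)\,\frac{x}{t(x-t)}\,dt\le0. \tag{9}$$

Since $a\ge1$ and $|p(x)|\le1$, we obtain $|r(x)|\le|p(x)|^a\le|p(x)|$. □

**Theorem 6.** *Under Assumption A, for every $A$ of rank $m$ and every $k\ge1$,*

$$e_{F(k,m)}(H_S)\le e_k(H). \tag{10}$$

*Proof.* Let $p$ attain $e_k(H)$ and write it as a product of factors $1-\omega x$ with complex $\omega$. For $x>0$ we have $|1-\omega x|\ge|1-x\operatorname{Re}\omega|$, and the right side is at least $1$ if $\operatorname{Re}\omega\le0$. So we may replace each $\omega$ by its real part and discard the nonpositive ones. Appending factors $1-x/\lambda_{\max}(H)$ if necessary, we may assume that

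$$p(x)=\prod_{j=1}^k\left(1-\frac x{z_j}\right),\qquad 0<z_1\le\dots\le z_k. \tag{11}$$

Fix $\varepsilon$ with $e_k(H)\le\varepsilon<1$. With $z_0=0$ and $z_{k+1}=\infty$, put

$$E=\{x>0:|p(x)|\le\varepsilon\},\qquad G_j=(z_j,z_{j+1})\setminus E\quad(0\le j\le k). \tag{12}$$

The function $\ln|p|$ is concave on each $(z_j,z_{j+1})$, so each $G_j$ is an interval, possibly empty. None of them meets $\sigma(H)$.

The interval $G_0$ starts at $0$ and $G_k$ is unbounded. Hence both lie outside $[\lambda_{\min}(H),\lambda_{\max}(H)]$, which contains $\sigma(H_S)$. By Lemma 4, for $1\le j<k$ we can choose $\theta_{j,1},\dots,\theta_{j,m}\in[z_j,z_{j+1}]$ that include all eigenvalues of $H_S$ in $G_j$. Define

$$r(x)=\prod_{j=1}^k\left(1-\frac x{z_j}\right)^{s_j}\ \prod_{j=1}^{k-1}\prod_{l=1}^m\left(1-\frac x{\theta_{j,l}}\right). \tag{13}$$

By (7), $r$ has degree $F_k$.

Go through the zeros from left to right, taking the $\theta_{j,l}$ after $z_j$ and before $z_{j+1}$ in case of ties. The ratio of the two zero counts starts at $1$. At the points $\theta_{j,l}$ it rises from $F_j/j$ to $(F_j+m)/j$. At $z_{j+1}$ it becomes $F_{j+1}/(j+1)$, which is at least $(F_j+m)/j$ by (3).

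Lemma 5 therefore gives $|r|\le\varepsilon$ on $E$. Every eigenvalue of $H_S$ outside $E$ is a zero of $r$. Taking $\varepsilon=e_k(H)$ proves (10). □

### 3.2. Sharpness

For a finite set $\Sigma\subset(0,\infty)$, define

$$w_\Sigma(\lambda)=\prod_{\mu\in\Sigma\setminus\{\lambda\}}\left|1-\frac\lambda\mu\right|^{-1},\qquad \Lambda(\Sigma)=\sum_{\lambda\in\Sigma}w_\Sigma(\lambda). \tag{14}$$

Lagrange interpolation gives $|p(0)|\le\Lambda(\Sigma)\max_\Sigma|p|$ whenever $\deg p<|\Sigma|$. Hence

$$e_{|\Sigma|-1}(M)\ge1/\Lambda(\Sigma)\qquad\text{if }\sigma(M)=\Sigma. \tag{15}$$

**Lemma 7.** *Let $c>0$, and let the integers $j\ge0$ and $s\ge1$ satisfy $j(s-1)<|\Sigma|$. Let $\Sigma_z$ consist of $\Sigma$ and the points $z(1+icz^{-j})$, $0\le i<s$. Then $\Lambda(\Sigma_z)\to\Lambda(\Sigma)$ as $z\to\infty$.*

*Proof.* The weight of each old point is multiplied by a factor that tends to $1$. In the weight of a new point, each old point contributes $O(z^{-1})$ and each other new point contributes $O(z^j)$. That weight is therefore $O(z^{j(s-1)-|\Sigma|})$, which tends to $0$. □

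The next lemma is a special case of the converse of the interlacing theorem [16].

**Lemma 8.** *Let $z_1<\dots<z_k$ belong to a finite set $C\subset(0,\infty)$, and let $\theta_{j,l}\in(z_j,z_{j+1})$ for $1\le j<k$ and $1\le l\le m$. There are a diagonal matrix $H$ and a matrix $A$ of rank $m$ such that $\sigma(H)=C$ and $\sigma(H_S)=C\cup\{\theta_{j,l}\}$.*

*Proof.* Let $Z=\operatorname{diag}(z_1,\dots,z_k)$. For each $l$, the zeros and poles on the left side of

$$\frac{\prod_{j<k}(x-\theta_{j,l})}{\prod_{j\le k}(x-z_j)}=\sum_{j=1}^k\frac{a_{l,j}^2}{x-z_j} \tag{16}$$

interlace. The residues are therefore positive, and (16) defines a vector $a_l\in R^k$ with positive entries.

For $\theta=\theta_{j,l}$, the vector $v=(Z-\theta I)^{-1}a_l$ satisfies $a_l^Tv=0$ and $Zv=\theta v+a_l$. So the compression of $Z$ to $a_l^\perp$ has the eigenvalues $\theta_{1,l},\dots,\theta_{k-1,l}$. Let $H$ be the direct sum of $\operatorname{diag}(C)$ and $m$ copies of $Z$. Let row $l$ of $A$ equal $a_l^T$ on the $l$th copy and zero elsewhere. □

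We now show that the method can make almost no progress before step $F(k,m)$.

**Theorem 9.** *For all $k,m\ge1$ and $\eta\in(0,1)$, there are $H\succ0$ and $A$ of rank $m$, in dimension $n=F(k,m)+m$, such that*

$$e_k(H)\le\eta,\qquad e_{F(k,m)-1}(H_S)\ge1-\eta. \tag{17}$$

*Consequently* (4) *holds for every $\varepsilon\in(0,1)$.*

*Proof.* Start with $z_1=1$ and $\Sigma=C_1=\{1\}$, so that $\Lambda(\Sigma)=1$. For $j=1,\dots,k-1$, enlarge $\Sigma$ in two stages, always to the right of the existing points.

First add $m$ single points $\theta_{j,1},\dots,\theta_{j,m}$, one at a time. The set then has $F_j+m$ points. Next add the cluster

$$C_{j+1}=\left\{z_{j+1}\bigl(1+icz_{j+1}^{-j}\bigr):0\le i<s_{j+1}\right\},\qquad c=\frac{\eta}{2^js_{j+1}}. \tag{18}$$

The set now has $F_{j+1}$ points.

Lemma 7 applies to each single point. It also applies to the cluster, because $j(s_{j+1}-1)<F_j+m$ by (7). By placing each addition far enough to the right, we keep $\Lambda(\Sigma)<1/(1-\eta)$.

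Apply Lemma 8 with $C=\bigcup_jC_j$. The dimension is $|C|+mk=F_k+m$, and (15) gives the second inequality in (17).

For the first inequality, take $p$ as in (11). It vanishes on $C_1$. Let $x\in C_{j+1}$. Each of the first $j$ factors of $p(x)$ has modulus at most $2z_{j+1}$. The next one has modulus at most $s_{j+1}cz_{j+1}^{-j}$, and the others lie in $(0,1)$. Hence $|p(x)|\le\eta$.

Finally, Theorem 6 gives "$\le$" in (4), and (17) with $\eta<\min\{\varepsilon,1-\varepsilon\}$ gives "$\ge$". □

A positive definite preconditioner $G$ amounts to the change of variables $x\mapsto G^{1/2}x$. So (4) also holds for the preconditioned projected method of [4] with $G\succ0$, compared with unconstrained conjugate gradients preconditioned by the same $G$.

### 3.3. Low-Rank Updates and Nonquadratic Functions

Part (i) of the next result covers the penalty Hessians $H+tA^TA$, uniformly in $t\ge0$.

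**Corollary 10.** *Let $H$ and $M$ be symmetric positive definite with $\operatorname{rank}(M-H)\le m$, and put $\rho=\lambda_{\min}(H)/\lambda_{\min}(M)$.*

(i) *If $\rho\le1$, then $e_{F(k,m)+m}(M)\le e_k(H)$. The index $F(k,m)+m$ cannot be lowered.*

(ii) *If $\rho>1$, $0<\varepsilon\le1/2$, and $K(H,\varepsilon)\le k$, then*

$$K(M,\varepsilon)\le F(k,m)+m+mk(a+1),\qquad a=\left\lceil\frac{\ln(4k\rho)}{\ln(1/\varepsilon)}\right\rceil. \tag{19}$$

*Proof.* Repeat the proof of Theorem 6 with $M$ in place of $H_S$, and give $r$ another $m$ zeros in $[z_k,\infty)$ to cover the eigenvalues in $G_k$. The ratio $N_r/N_p$ is still nondecreasing. If $\rho\le1$, then $G_0$ contains no eigenvalue of $M$, and the inequality in (i) follows.

For sharpness, extend the construction of Theorem 9 by $m$ single points $\theta_{k,l}$ beyond the last cluster. Interlacing allows us to choose real vectors $a_l$ with

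$$\prod_{j\le k}\frac{x-\theta_{j,l}}{x-z_j}=1-\sum_{j\le k}\frac{a_{l,j}^2}{x-z_j}. \tag{20}$$

Then $Z+a_la_l^T$ has the eigenvalues $\theta_{1,l},\dots,\theta_{k,l}$. Making this update in each of the $m$ copies of $Z$ gives a matrix $M\succeq H$ with $e_{F_k+m-1}(M)\ge1-\eta$, while $e_k(H)\le\eta$.

For (ii), it remains to treat at most $m$ eigenvalues $\theta\in G_0$. We have $z_1\le2k\lambda_{\min}(H)$, since otherwise $p(\lambda_{\min}(H))>1/2$. Let $p_1(x)=p(x)/(1-x/z_1)$. For $0<x\le2z_1$ we have $|p_1(x)|\le1$. For $x>2z_1$ we have $x|p_1(x)|\le2z_1|p(x)|$. So $x|p_1(x)|\le2z_1$ on $E$. Every $x\in E$ exceeds $\theta$, and therefore

$$\left|\left(1-\frac x\theta\right)p_1(x)\,p(x)^a\right|\le\frac{2z_1}\theta\,\varepsilon^a\le4k\rho\,\varepsilon^a\le1\qquad(x\in E). \tag{21}$$

The polynomial on the left has degree $k(a+1)$. Multiply $r$ by one such factor for each $\theta$. □

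**Corollary 11.** *Let $f$ be twice continuously differentiable near a local solution $x^*$ of* (1), *with $H=\nabla^2f(x^*)\succ0$, and let $e_k(H)<\varepsilon<1$. Restart Algorithm 1 after every $F(k,m)$ steps. If $x_0\in D$ is close enough to $x^*$, then each cycle multiplies $f-f(x^*)$ by at most $\varepsilon^2$.*

*Proof.* Near $x^*$ the function is strongly convex, and the iterates stay in the local level set of their starting point. So it suffices to treat one cycle. Suppose that the claim fails for starting points $y_\nu\to x^*$, and put $t_\nu=\|y_\nu-x^*\|$.

Since $P\nabla f(x^*)=0$, the functions $(f(x^*+t_\nu u)-f(x^*))/t_\nu^2$ converge to $\frac12u^THu$ in $C^2$ on bounded subsets of $S$. The algorithm commutes with this rescaling. After passing to a subsequence, the rescaled starting points converge to a unit vector.

The function values decrease and the claim fails, so all rescaled iterates of the cycle lie in a fixed annulus. Their projected gradients are then bounded away from zero, and so are the directions, because $\|d_i\|\ge\|Pg_i\|$. By induction on $i\le F(k,m)$, the directions, stepsizes, and iterates converge to those for the limiting quadratic. Its error ratio after $F(k,m)$ steps is thus at least $\varepsilon$. This contradicts Lemma 2 and Theorem 6. □

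## 4. Improvement for Algorithm 1

We now ask whether another method can do better. An *evaluation* returns $f$ and $\nabla f$ at one point. A method is called *feasible* if it evaluates only at points of $D$ and returns a point of $D$.

Under Assumption A, one evaluation at $x_i+d_i$ gives $Hd_i$, and hence $\alpha_i$ and $g_{i+1}$. So Algorithm 1 is a feasible method that reaches the factor $e_k(H)$ with $F(k,m)+1$ evaluations.

### 4.1. Feasible Methods

The next theorem shows that a deterministic feasible method can save at most one of these evaluations. Its proof applies the resisting oracle of Nemirovsky [17] to the problem in Theorem 9.

**Theorem 12.** *Let $k,m\ge1$ and $\eta\in(0,1)$. There is a matrix $A$ of rank $m$ with the following property, for $b=0$ and $x_0=0$. For every deterministic feasible method that makes fewer than $F(k,m)$ evaluations, there is a function satisfying Assumption A with $e_k(H)\le\eta$ on which the output $x$ obeys*

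$$\|x-x^*\|_H\ge(1-\eta)\|x_0-x^*\|_H. \tag{22}$$

*Proof.* Put $N=F(k,m)$. Let $H_0$ and $A_0$ come from Theorem 9, and let $S_0$ be the null space of $A_0$. Thus $\dim S_0=N$ and $1\in\sigma(H_0)$.

By Lemma 2, there is $c\in S_0$ such that, for $f_0(y)=\frac12y^TH_0y-c^Ty$ and the starting point $0$, the error ratio after $N-1$ steps is at least $1-\eta$. The Krylov sequence of $c$ under the reduced Hessian then spans $S_0$. Let $v_1,\dots,v_N$ be its orthonormalization.

Append $N$ zero columns to $A_0$ to obtain $A$, so that $\dim S=2N$. Given orthonormal $u_1,\dots,u_N\in S$, let $V$ be the isometry that sends $v_i$ to $u_i$ and maps $S_0^\perp$ onto $S^\perp$ by appending zeros. Define

$$f(x)=f_0(V^Tx)+\tfrac12\|x-VV^Tx\|^2. \tag{23}$$

Its Hessian has the same spectrum as $H_0$.

We may assume that the method evaluates at $y_1,\dots,y_{N-1}\in S$ and returns $y_N\in S$. After seeing $y_i$, choose a unit vector $u_i\in S$ orthogonal to $y_1,\dots,y_i$ and $u_1,\dots,u_{i-1}$. Whatever the later choices are,

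$$V^Ty_i=\sum_{l<i}(u_l^Ty_i)v_l,\qquad \nabla f_0(V^Ty_i)\in\operatorname{span}\{v_1,\dots,v_i\}+S_0^\perp. \tag{24}$$

So $f(y_i)$ and $\nabla f(y_i)$ are determined by $u_1,\dots,u_i$, and all answers agree with the final function (23).

The point $V^Ty_N$ lies in $\operatorname{span}\{v_1,\dots,v_{N-1}\}$, over which the $(N-1)$st conjugate gradient iterate minimizes $f_0$. Moreover $f(y_N)\ge f_0(V^Ty_N)$, the two functions have the same constrained minimum, and both vanish at $0$. This proves (22). □

### 4.2. Evaluating at Infeasible Points

The logarithm disappears if $H$ may be applied to the constraint normals. The following method minimizes over a block Krylov space, as in the block conjugate gradient method [18].

*Algorithm 13* (block method).

*Step 0.* Take $x_0\in D$ and $k\ge1$, and evaluate $g_0$.

*Step 1.* Using $Hv=\nabla f(x_0+v)-g_0$, compute $H^lg_0$ and $H^lA^T$ for $1\le l\le k$.

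*Step 2.* Let $\mathcal K$ be spanned by $H^lg_0$ and the columns of $H^lA^T$, $0\le l<k$. Return the minimizer $x$ of $f$ on $x_0+(\mathcal K\cap S)$.

**Theorem 14.** *Under Assumption A, Algorithm 13 uses $(m+1)k+1$ evaluations and returns $x\in D$ with $\|x-x^*\|_H\le e_k(H)\|x_0-x^*\|_H$.*

*Proof.* Step 1 determines $H$ on $\mathcal K$, so Step 2 needs no further evaluation. Let $p$ attain $\varepsilon=e_k(H)$, and put $Q=H^{-1}(I-p(H))$. This is a polynomial in $H$ of degree less than $k$, and

$$(1+\varepsilon)^{-1}H\preceq Q^{-1}\preceq(1-\varepsilon)^{-1}H. \tag{25}$$

Let $u$ minimize $g_0^Tu+\frac12u^TQ^{-1}u$ on $S$. Then $u=-Q(g_0-A^T\lambda)$ for some multiplier $\lambda$, so $u\in\mathcal K\cap S$.

Let $B$ be the restriction of $PQ^{-1}$ to $S$. Then $u=B^{-1}H_S(x^*-x_0)$. The operator $B^{-1}H_S$ is self-adjoint in the $H$-inner product, and by (25) its spectrum lies in $[1-\varepsilon,1+\varepsilon]$. Hence $x_0+u$ satisfies the stated bound, and so does the minimizer $x$. □

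By Lemma 3 and Theorems 12 and 14, keeping all evaluations feasible raises the deterministic worst-case cost by a factor of order at least $\ln k$, for every $m$.

## 5. Problems with Polynomial Condition Number

The matrices in Theorem 9 are extremely ill conditioned. The next construction shows that this is not the cause of the logarithm.

**Theorem 15.** *For every $m\ge1$ there is $\gamma>0$ with the following property. For every $k\ge2$ there are $H$ with $\sigma(H)\subset[1,2k^\gamma]$ and $A$ of rank $m$ such that*

$$K(H,1/2)\le k,\qquad K(H_S,1/2)\ge\frac{m}{24}\,k\ln k. \tag{26}$$

*Proof.* We take $\gamma$ large in terms of $m$. Implied constants depend only on $m$, and all limits as $\gamma\to\infty$ are uniform in $j$ and $k$. For $1\le j\le k$, put

$$z_j=j^\gamma,\quad \nu_j=m+1+\left\lfloor\frac m{24}\ln j\right\rfloor,\quad R_j=\prod_{l\le k,\ l\ne j}\left|1-\frac{z_j}{z_l}\right|,\quad B_j=\gamma\sum_{l<j}\ln\frac jl. \tag{27}$$

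Since $B_{j+1}-B_j\ge\gamma\ln2$, we have $B_j\ge\gamma j/3$ for $j\ge2$.

*Step 1: Two sums.* For $t>0$ let $u(t)=\min\{t,1/t\}$ and $\varphi(t)=-(1+|\ln t|)\ln(1-u(t)^2)$. This function is integrable on $(0,\infty)$. Expanding the logarithm in powers of $u$ shows that it increases on $(0,1)$ and decreases on $(1,\infty)$. Hence $\sum_{l\ne j}\varphi(l/j)=O(j)$. We also have

$$\ln\left|1-\frac{z_j}{z_l}\right|=\gamma\max\left\{\ln\frac jl,\,0\right\}+\ln\bigl(1-u(l/j)^\gamma\bigr), \tag{28}$$

and so $\ln R_j=B_j-O(j)$.

The sequence $\nu_l$ is nondecreasing, $|\nu_l-\nu_j|\le1+\frac m{24}|\ln(l/j)|$, and $\sum_{l<j}\ln^2(j/l)\le2j$. Multiplying (28) by $\nu_l-\nu_j$ and summing, we obtain

$$\sum_{l\ne j}\nu_l\ln\left|1-\frac{z_j}{z_l}\right|\ge\nu_j\ln R_j-B_j-\frac{m\gamma j}{12}-O(j). \tag{29}$$

*Step 2: The points.* Group $1$ is a fixed set of $m+1$ points with smallest element $1$ and $\Lambda\le3/2$; it exists by Lemma 7. We call $\{1\}$ its cluster and the other $m$ points its outliers.

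For $j\ge2$, put $\tau_j=1/(4\nu_jR_j)$ and $\delta_j=R_j^{-1/2}$. Group $j$ consists of the cluster $\{z_j(1+i\tau_j):0\le i<\nu_j-m\}$ and the outliers $z_j(1+l\delta_j)$, $1\le l\le m$. For large $\gamma$, every point of this group equals $z_je^t$ with $0\le t\le e^{-\gamma j/8}$. The groups are then disjoint and ordered, and the outliers in each group lie to the right of its cluster. Let $\Sigma$ be the union of all groups.

*Step 3: Replacing points by the $z_j$.* Let $\lambda$ be in group $j\ge2$ and $\mu$ in group $l\ne j$, with $\mu=1$ if $l=1$. Then $\ln(\lambda/\mu)$ differs from $\gamma\ln(j/l)$ by at most $e^{-\gamma\min\{j,l\}/8}$.

Every $s$ between these two numbers satisfies $|s|\ge3|\ln(j/l)|$. At such $s$, the derivative of $\ln|1-e^s|$ has modulus at most $1+1/s\le2l$ if $l<j$, and at most $((l/j)^3-1)^{-1}\le j^3/l^2$ if $l>j$. Consequently

$$\sum_{l\ne j}\nu_l\max_{\lambda,\mu}\left|\ln\frac{|1-\lambda/\mu|}{|1-z_j/z_l|}\right|\le\sum_{l\ge1}2l\nu_le^{-\gamma l/8}+j^3e^{-\gamma j/8}\sum_{l\ge1}\frac{\nu_l}{l^2}, \tag{30}$$

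and the right side tends to $0$ as $\gamma\to\infty$.

In particular, the polynomial (11) satisfies $|p|\le\nu_j\tau_j\cdot2R_j=1/2$ on cluster $j\ge2$. It vanishes on cluster $1$.

*Step 4: The weights.* Let $\lambda$ be in group $j\ge2$. For another point $\mu$ of the same group, $|1-\lambda/\mu|\ge\tau_j/2$. If either point is an outlier, this improves to $\delta_j/4$. So the product of these factors over the group is at least $(\delta_j/4)^m(\tau_j/2)^{\nu_j-m-1}$.

The product over group $1$ is at least a positive constant times $|1-z_j|^{\nu_1}$. Combining these bounds with (29) and (30), we get

$$\ln\frac1{w_\Sigma(\lambda)}\ge\left(\frac m2+1\right)\ln R_j-B_j-\frac{m\gamma j}{12}-O(j)\ge\frac{m\gamma j}{12}-O(j). \tag{31}$$

The total weight of groups $2,\dots,k$ therefore tends to $0$ as $\gamma\to\infty$. The later groups multiply each weight in group $1$ by at most $\prod_{j\ge2}(1-O(j^{-\gamma}))^{-\nu_j}$, which tends to $1$. Hence $\Lambda(\Sigma)<2$ for large $\gamma$.

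*Step 5: The problem.* Delete the $m$ outliers of group $k$. They are the largest points, so every remaining weight decreases. The number of points left is

$$N=\sum_{j\le k}\nu_j-m\ge m(k-1)+\frac m{24}\ln k!\ge\frac m{24}k\ln k. \tag{32}$$

Apply Lemma 8 with $C$ equal to the union of the clusters. Step 3 gives $e_k(H)\le1/2$, and (15) gives $e_{N-1}(H_S)>1/2$. □

## 6. Conclusions

On strictly convex quadratics, the worst-case convergence curve of conjugate gradients survives $m$ linear equality constraints, with step $k$ delayed to step $F(k,m)$ at the latest. This delay is attained. Among deterministic feasible first-order methods, EMPRP with exact stepsizes is optimal for this comparison to within one evaluation. A block method that evaluates at infeasible points removes the logarithmic factor.

All results assume exact arithmetic, and the examples with a logarithmic slowdown have very tight eigenvalue clusters. We make no claim about floating-point computation. We also do not know whether the count $(m+1)k+1$ has the optimal order among unrestricted methods, or whether randomization helps feasible methods.

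## References

[1] J. B. Rosen, "The gradient projection method for nonlinear programming. I. Linear constraints," *Journal of the Society for Industrial and Applied Mathematics*, vol. 8, no. 1, pp. 181–217, 1960.

[2] Z. Dai, "Extension of modified Polak-Ribière-Polyak conjugate gradient method to linear equality constraints minimization problems," *Abstract and Applied Analysis*, vol. 2014, Article ID 921364, 2014.

[3] W. Cheng, "A two-term PRP-based descent method," *Numerical Functional Analysis and Optimization*, vol. 28, no. 11, pp. 1217–1230, 2007.

[4] N. I. M. Gould, M. E. Hribar, and J. Nocedal, "On the solution of equality constrained quadratic programming problems arising in optimization," *SIAM Journal on Scientific Computing*, vol. 23, no. 4, pp. 1376–1395, 2001.

[5] C. Keller, N. I. M. Gould, and A. J. Wathen, "Constraint preconditioning for indefinite linear systems," *SIAM Journal on Matrix Analysis and Applications*, vol. 21, no. 4, pp. 1300–1317, 2000.

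[6] P. E. Farrell, "The number of distinct eigenvalues of a matrix after perturbation," *SIAM Journal on Matrix Analysis and Applications*, vol. 37, no. 2, pp. 572–576, 2016.

[7] A. Jennings, "Influence of the eigenvalue spectrum on the convergence rate of the conjugate gradient method," *Journal of the Institute of Mathematics and Its Applications*, vol. 20, pp. 61–72, 1977.

[8] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," *Numerische Mathematik*, vol. 48, pp. 499–523, 1986.

[9] D. G. Luenberger, "Convergence rate of a penalty-function scheme," *Journal of Optimization Theory and Applications*, vol. 7, pp. 39–51, 1971.

[10] K. Kahl and H. Rittich, "The deflated conjugate gradient method: convergence, perturbation and accuracy," *Linear Algebra and Its Applications*, vol. 515, pp. 111–129, 2017.

[11] A. K. Carr, E. de Sturler, and M. Embree, "Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix," arXiv:2210.12053, 2022.

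[12] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, "Big-step-little-step: efficient gradient methods for objectives with multiple scales," in *Proceedings of the 35th Conference on Learning Theory*, 2022.

[13] A. Greenbaum, "Comparison of splittings used with the conjugate gradient algorithm," *Numerische Mathematik*, vol. 33, pp. 181–193, 1979.

[14] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, no. 6, pp. 409–436, 1952.

[15] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, Providence, RI, USA, 1996.

[16] K. Fan and G. Pall, "Imbedding conditions for Hermitian and normal matrices," *Canadian Journal of Mathematics*, vol. 9, pp. 298–304, 1957.

[17] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, no. 2, pp. 153–175, 1992.

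[18] D. P. O'Leary, "The block conjugate gradient algorithm and related methods," *Linear Algebra and Its Applications*, vol. 29, pp. 293–322, 1980.
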